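# Exact $\mathcal H_\infty$ Performance Limits of Stochastic Linear Networked and Quantized Control Systems under Fast Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $\mathcal H_\infty$ level (squared $\ell_2$-gain) from quantization errors, treated as free disturbances, in linear networked control systems with random transmission intervals, delays and packet dropouts. The network-free loop is stable, the transmitted signals depend only on the plant and controller states, and the dropout rates are equal if the performance output has direct feedthrough. We determine the limit of the level under the Try-Once-Discard (TOD) protocol as the intervals and delays are scaled to zero. With $L$ nodes, this limit can be $(\sqrt L+\sqrt{L-1})^2$ times the network-free level, whereas another quadratic protocol recovers the network-free level. Without direct feedthrough, the TOD limit is always between $3/2$ and $5$ times the infimum over periodic protocols, and both constants are sharp. In that case a linear matrix inequality bounds the TOD limit within the factor $\frac\pi2(\frac L{L-1})^2$, and no polynomial-time test achieves a constant factor below $\pi/2$ unless P = NP. An example illustrates the results.

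## I. Introduction

In a networked control system, sensors and actuators share a channel, and a protocol grants access to one node at a time. The standard choices are periodic protocols, such as Round-Robin (RR), and the TOD protocol, which serves the node whose data differ most from those last received [3], [4]. When the data are quantized, the quantization error plays two roles under TOD. It corrupts the transmitted values, and it also decides who transmits.

There are two main approaches to such systems. The emulation approach bounds the allowable transmission intervals and delays by small-gain or Lyapunov arguments [4]–[6]. The discrete-time approach overapproximates the sampled dynamics and leads to linear matrix inequalities (LMIs) [7], [8]. Within the latter, van Loon et al. [2] bounded the $\ell_2$-gain from the quantization error. Ren and Xiong [1] gave LMIs for this $\mathcal H_\infty$ level under random intervals, delays and dropouts, for quadratic and periodic protocols. Gain bounds for an event-triggered TOD protocol appear in [9]. These conditions are sufficient only. They do not tell whether a large certified level is caused by the test, by the speed of the network, or by the protocol.

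Our first contribution is to compute the true level in the limit of fast transmission, under Assumptions 1 and 2 below. Theorem 1 gives an exact formula for TOD. It depends neither on the distribution of intervals and delays nor on the dropout rates. In the worst case one node chatters between two values and keeps the channel, while the other nodes retain errors twice as large as its amplitude at no cost to the disturbance. No valid test can certify a smaller level for all sufficiently fast networks. Theorem 2 shows that a different quadratic protocol removes the loss, and Theorem 3 treats periodic protocols. To our knowledge, these limits have not been determined before, even without delays and dropouts.

Our second contribution concerns loops without direct feedthrough to the performance output. Theorem 4 shows that the TOD limit is at least $3/2$ times the infimum over periodic protocols on every such loop. This reverses the ranking suggested by the allowable transmission intervals in [4], [6]. A comparison in the same spirit, between event-triggered and periodic sampling under process disturbances, is made in [10]. Theorem 5 shows how far tests such as those in [1], [2] can be improved. For large $L$, the best factor within which the TOD limit can be certified in polynomial time is $\pi/2$, unless P = NP.

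Several tools are borrowed. The averaging argument is of the kind used in stochastic approximation [18]. Scheduling by the decrease of a Lyapunov function is used in [11], [12]. The Gaussian estimate is the one behind the little Grothendieck inequality [13], [14], and the hardness result rests on [15]. Minimizing squared service gaps is a classical scheduling problem [16], and evenly spaced requests with random offsets are used in [17].

Section II gives the model, and Section III approximates it by a continuous-time system. The main results are in Section IV. Section V contains the example, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or its induced norm, $a_+=\max\{a,0\}$, and $(x,y)$ denotes vertical stacking. For a random sequence, $\|a\|^2=\sum_{k\ge0}\mathbb E|a_k|^2$. For a function on $\mathbb R$, $\|\cdot\|_2$ is the $L_2$ norm. A stable transfer matrix $T$ is identified with its operator on $L_2(\mathbb R)$, with norm $\|T\|_\infty$ and adjoint $T^*$.

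## II. System Model and Problem Formulation

As in [1], the plant and the controller are
$$\dot x_p=A_px_p+B_p\hat u,\qquad y=C_px_p,\tag{1}$$
$$\dot x_c=A_cx_c+B_c\hat y,\qquad u=C_cx_c+D_c\hat y,\tag{2}$$
and the performance output is $z=(y,u)$. Let $x=(x_p,x_c)$. Let $s$ be the transmitted signal, $\hat s$ its held value at the receiver, and $e=\hat s-s$. We study closed loops of the form
$$\dot x=Ax+Be,\qquad s=Cx,\qquad z=Hx+Je.\tag{3}$$

If only $y$ is transmitted, as in the example of [1], then (3) holds with $s=y$ and $J=(0,D_c)$. If $y$ and $u$ are both transmitted and $D_c=0$, it holds with $s=(y,u)$ and $J=0$. A networked input $u$ with $D_c\neq0$ is not covered. The network-free transfer matrix is
$$T(\zeta)=H(\zeta I-A)^{-1}B+J.$$

### A. Information Transmission

The signal $s$ is divided among $L\ge2$ nodes. We write $v^i$ for the block of a vector $v$ that belongs to node $i$, and $\Gamma_i$ for the coordinate projection onto that block.

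At time $t_k$, node $\sigma_k$ sends its block of $s(t_k)+\epsilon_k$, where $\epsilon_k$ is the quantization error. The packet is delivered if $\alpha_k:=\theta_k^{\sigma_k}$ equals $1$. It then replaces the corresponding block of $\hat s$ after a delay. The signal $\hat s$ is piecewise constant and left-continuous. A parameter $\eta\in(0,1]$ sets the time scale of the network.

**Assumption 1.** The $k$th transmission interval is $\eta h_k$ and the $k$th delay is $\eta\tau_k$. The pairs $(h_k,\tau_k)$ are i.i.d., with $0\le\tau_k<h_k\le\bar h$ and $\mathbb Eh_k=1$. The vectors $\theta_k\in\{0,1\}^L$ are i.i.d. and independent of the timing, with $p_i:=\mathbb P\{\theta_k^i=1\}>0$. These distributions do not depend on $\eta$.

**Assumption 2.** The matrix $A$ is Hurwitz. Either $J=0$ or $p_1=\dots=p_L$.

Let $\mathcal F_k$ be generated by $(h_l,\tau_l,\theta_l)$ for $l<k$, and let $\mathbb E_k=\mathbb E\{\cdot\mid\mathcal F_k\}$. The error $\epsilon_k$ is $\mathcal F_k$-measurable.

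### B. Development of Discrete-time System Model

A subscript $k$ denotes the value at $t_k$. Define
$$\bar x_k=(x_k,e_k),\qquad d_k=\Gamma_{\sigma_k}(e_k-\epsilon_k),\qquad \xi_k=|x_k|+|e_k|+|\epsilon_k|.$$
On $[t_k,t_{k+1}]$ we have $e(t)=e_k-\alpha_kd_k\mathbf 1\{t>t_k+\eta\tau_k\}-C(x(t)-x_k)$. Hence
$$e_{k+1}=e_k-\alpha_kd_k-C(x_{k+1}-x_k),\tag{4}$$
$$x_{k+1}=x_k+\eta h_k(Ax_k+Be_k)-\eta\alpha_k(h_k-\tau_k)Bd_k+O(\eta^2\xi_k).\tag{5}$$
Constants in $O(\cdot)$ are deterministic. Unless stated otherwise, they depend only on the system, the distributions and the protocol.

### C. Time-scheduling Protocols

*1) Quadratic protocols:* The TOD protocol is
$$\sigma_k=\min\arg\max_i|e_k^i-\epsilon_k^i|^2.\tag{6}$$
We also consider the *largest-decrease* (LD) protocol
$$\sigma_k=\min\arg\max_i\big(|e_k^i|^2-|\epsilon_k^i|^2\big).\tag{7}$$
Both are quadratic protocols in the sense of [1], since adding a common multiple of the identity makes the forms positive definite without changing the maximizer. Compared with TOD, a node running (7) needs only its own unquantized sample in addition.

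*2) Periodic protocols:* Here $\sigma_k$ is a fixed sequence of some period $N$ in which every node occurs. RR is the case $N=L$.

### D. Problem Statement

**Definition 1.** The system is *exponentially mean-square input-to-state stable* (EMSISS) if there are $c_1,c_2,c_3>0$ such that all solutions satisfy
$$\mathbb E|\bar x_k|^2\le c_1\exp(-c_2k)|\bar x_0|^2+c_3\sup_{l<k}\mathbb E|\epsilon_l|^2 .$$

**Definition 2.** The *$\mathcal H_\infty$ level* $\gamma(\eta)$ is the infimum of all $\gamma>0$ for which there is $c$ such that
$$\|z\|^2\le c|\bar x_0|^2+\gamma\|\epsilon\|^2$$
for all $\bar x_0$ and all adapted $\epsilon$ with $\|\epsilon\|<\infty$.

Our objective is to determine $\lim_{\eta\to0}\gamma(\eta)$.

**Remark 1.** The LMIs in [1] are designed to give a one-step dissipation inequality for all values of $(\bar x_k,\epsilon_k)$. Any level certified in this way is at least $\gamma(\eta)$. A particular quantizer generates only some of the sequences $\epsilon$. Our lower bounds therefore concern this performance measure, and not each individual quantizer.

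## III. Approximation of Discrete-Time System

The error $e_k$ can change by order one in a step, while $x_k$ changes by order $\eta$. We show that $x$ responds only to a local average of $e$. Fix a solution for which
$$\rho:=\|\xi\|+\eta^{-1}|\bar x_0|<\infty .$$
Call a sequence *negligible* if its $k$th term can be written as
$$a_{k+1}-a_k+m_k+\eta a_k',\tag{8}$$
where $m_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_km_k=0$, and $\|a\|+\|m\|+\|a'\|=O(\rho)$. For a sequence $v$, set $\tilde v(t)=v_{\lfloor t/\eta\rfloor}$ for $t\ge0$ and $\tilde v(t)=0$ for $t<0$.

**Lemma 1.** Let Assumptions 1 and 2 hold. If $\|v\|=O(\rho)$ and $e-v$ is negligible, then
$$\|Hx+Jv\|^2=\eta^{-1}\mathbb E\|T\tilde v\|_2^2+O(\sqrt\eta\,\rho^2).$$

*Proof.* Let $\beta=\mathbb E(h_k-\tau_k)$. By (4), $-\alpha_kd_k=e_{k+1}-e_k+O(\eta\xi_k)$. Thus (5) becomes
$$x_{k+1}=\exp(\eta A)x_k+\eta Be_k+\eta\big[\beta B(e_{k+1}-e_k)+m_k^0+O(\eta\xi_k)\big],$$
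where
$$m_k^0=(h_k-1)(Ax_k+Be_k)-\alpha_k(h_k-\tau_k-\beta)Bd_k,\qquad \mathbb E_km_k^0=0.$$

Let $\dot\chi=A\chi+B\tilde v$ with $\chi(0)=0$, and put $\chi_k=\chi(k\eta)$. Then $\chi_{k+1}=\exp(\eta A)\chi_k+\eta Bv_k+O(\eta^2|v_k|)$. So $x_k-\chi_k$ is driven by $\eta$ times a negligible sequence, which we write in the form (8). The sequence $\delta_k=x_k-\chi_k-\eta a_k$ satisfies
$$\delta_{k+1}=\exp(\eta A)\delta_k+\eta m_k+O\big(\eta^2(|a_k|+|a_k'|)\big),\qquad \delta_0=x_0-\eta a_0 .$$

Since $A$ is Hurwitz, both $\sum_k|\exp(k\eta A)|$ and $\sum_k|\exp(k\eta A)|^2$ are $O(1/\eta)$. The initial value therefore contributes $O(\sqrt\eta\rho)$ to $\|\delta\|$. So do the terms $\eta m_k$, by orthogonality of martingale differences. The remaining terms contribute $O(\eta\rho)$, by Young's convolution inequality. Hence $\|x-\chi\|=O(\sqrt\eta\rho)$.

Finally, $T\tilde v=H\chi+J\tilde v$, and $|\chi(t)-\chi_k|=O(\eta(|\chi_k|+|v_k|))$ on $[k\eta,(k+1)\eta]$. Therefore
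$$(\eta^{-1}\mathbb E\|T\tilde v\|_2^2)^{1/2}=\|Hx+Jv\|+O(\sqrt\eta\rho).$$
Squaring completes the proof. ∎

## IV. Stability and $\mathcal H_\infty$ Performance Analysis

We first establish stability and bound $\rho$. For a periodic protocol, let $g_k^i\ge1$ be the $N$-periodic solution of
$$g_k^i=1+\big(1-p_i\mathbf 1\{\sigma_k=i\}\big)g_{k+1}^i,\tag{9}$$
and put $w_k=p_{\sigma_k}g_{k+1}^{\sigma_k}$. The solution exists and is unique because the product of the coefficients over a period is less than $1$. The weight $w_k$ is the expected number of steps for which packet $k$ is held. For the protocols (6) and (7), put $g_k^i=1/p_i$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and fix the TOD protocol, the LD protocol or a periodic protocol. For all sufficiently small $\eta$, the system is EMSISS and $\rho=O(\|\epsilon\|+\eta^{-1}|\bar x_0|)$.

*Proof.* Let $\Phi_k=\sum_ig_k^i|e_k^i|^2$. By (4), the two quadratic protocols satisfy
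$$\mathbb E_k\Phi_{k+1}-\Phi_k=|\epsilon_k^{\sigma_k}|^2-|e_k^{\sigma_k}|^2+O(\eta\xi_k^2).\tag{10}$$
By (4) and (9), a periodic protocol satisfies
$$\mathbb E_k\Phi_{k+1}-\Phi_k=w_k|\epsilon_k^{\sigma_k}|^2-|e_k|^2+O(\eta\xi_k^2).\tag{11}$$
Under LD, the maximum in (7) is at least the mean, so
$$|\epsilon_k^{\sigma_k}|^2-|e_k^{\sigma_k}|^2\le(|\epsilon_k|^2-|e_k|^2)/L.\tag{12}$$
Under TOD, $|e_k^i|\le|e_k^{\sigma_k}|+2|\epsilon_k|$ for every $i$. In all three cases, therefore,
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-|e_k|^2/(2L)+O(|\epsilon_k|^2+\eta\xi_k^2).$$

Let $X\succ0$ solve $A^\top X+XA=-2I$. By (5), the expected increment of $\eta^{-1}x_k^\top Xx_k$ is at most $-|x_k|^2+O(|e_k|^2+|\epsilon_k|^2+\eta\xi_k^2)$. Set $U_k=\Phi_k+c_0\eta^{-1}x_k^\top Xx_k$ with a small fixed $c_0>0$. For small $\eta$,
$$\mathbb E_kU_{k+1}-U_k\le-c|\bar x_k|^2+O(|\epsilon_k|^2),\qquad c|\bar x_k|^2\le U_k=O(\eta^{-1}|\bar x_k|^2),$$
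with $c>0$ independent of $\eta$. Iterating gives EMSISS, and summing over $k$ gives the bound on $\rho$. ∎

By Lemma 2, an estimate $\|z\|^2\le\gamma\|\epsilon\|^2+O(\sqrt\eta\rho^2)$ for all solutions implies $\gamma(\eta)\le\gamma+O(\sqrt\eta)$.

### A. The Quadratic Protocol Case

For a node $b$ and vectors $v$ and $r=\Gamma_br$, define
$$c_b(v,r)=|v^b|^2+|r|^2+\sum_{j\ne b}\big(|v^j|-2|r|\big)_+^2 .$$
This will be the mean cost per step of making node $b$ alternate between $v^b\pm r^b$ while every other node $j$ retains the error $v^j$.

A *pattern* is a triple $(b,v,r)$ of functions on $\mathbb R$, each with finitely many constant pieces, such that $r(t)=\Gamma_{b(t)}r(t)$ and $(v,r)$ is nonzero in $L_2$ with bounded support.

**Theorem 1.** Let Assumptions 1 and 2 hold. Under the TOD protocol,
$$\lim_{\eta\to0}\gamma(\eta)=\gamma_{\rm TOD}:=\sup_{\text{patterns}}\frac{\|Tv\|_2^2+\|Jr\|_2^2}{\int c_b(v,r)\,dt}\le\big(\sqrt L+\sqrt{L-1}\big)^2\|T\|_\infty^2 .\tag{13}$$
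If $J=0$, then
$$\gamma_{\rm TOD}=\sup_{\|\varphi\|_2=1}\int\nu(T^*\varphi)\,dt,\qquad \nu(\lambda):=|\lambda|^2+4\Big(\sum_i|\lambda^i|-\min_i|\lambda^i|\Big)^2.\tag{14}$$

*Proof.* **Step 1: the inequality in (13).** Let $a^2=\sum_{j\ne b}(|v^j|-2|r|)_+^2$ with $a\ge0$. Then $\sum_{j\neq b}|v^j|^2\le(2\sqrt{L-1}\,|r|+a)^2$. Hence
$$\max_{(v,r)\neq0}\frac{|v|^2+|r|^2}{c_b(v,r)}=\lambda_{\max}\begin{bmatrix}4L-3&2\sqrt{L-1}\\2\sqrt{L-1}&1\end{bmatrix}=\big(\sqrt L+\sqrt{L-1}\big)^2.\tag{15}$$
The maximum is attained with $v^b=0$, equal $|v^j|$ for $j\neq b$, and $(|r|,a)$ the positive eigenvector. Since $|J|\le\|T\|_\infty$, the inequality follows.

**Step 2: energy identities.** Put $r_k=d_k/2$ and $v_k=e_k-r_k$. Thus $v_k$ is the midpoint between the present error $v_k+r_k$ and the error $v_k-r_k$ that a delivery would produce. In particular,
$$|\epsilon_k|^2=|v_k^{\sigma_k}|^2+|r_k|^2+\sum_{j\ne\sigma_k}|\epsilon_k^j|^2-2r_k^\top v_k.\tag{16}$$

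Let $P=\operatorname{diag}(p_iI)$. By (4),
$$e_{k+1}-e_k=-2Pr_k-(\alpha_k-p_{\sigma_k})d_k+O(\eta\xi_k),$$
so $r=e-v$ is negligible. For every symmetric $W$ that commutes with $P$, (4) also gives
$$\mathbb E_k\,e_{k+1}^\top P^{-1}We_{k+1}-e_k^\top P^{-1}We_k=-4r_k^\top Wv_k+O(\eta\xi_k^2).\tag{17}$$
By Assumption 2, this applies to $W=I$ and to $W=J^\top J$. Similarly, the expected increment of $x_k^\top H^\top JP^{-1}e_k$ is $-2x_k^\top H^\top Jr_k+O(\eta\xi_k^2)$.

Sum these three identities over $k$. Since $\mathbb E|\bar x_k|^2\to0$ and $|\bar x_0|\le\eta\rho$, we obtain
$$\sum_k\mathbb E\,r_k^\top v_k=O(\eta\rho^2),\qquad\sum_k\mathbb E\,(Jr_k)^\top(Hx_k+Jv_k)=O(\eta\rho^2).\tag{18}$$
Now $z_k=(Hx_k+Jv_k)+Jr_k$, so Lemma 1 and (18) yield
$$\|z\|^2=\eta^{-1}\mathbb E\big(\|T\tilde v\|_2^2+\|J\tilde r\|_2^2\big)+O(\sqrt\eta\rho^2).\tag{19}$$

**Step 3: upper bound.** By (6), $|v_k^j-\epsilon_k^j|\le2|r_k|$ for $j\ne\sigma_k$. Hence $|\epsilon_k^j|\ge(|v_k^j|-2|r_k|)_+$. By (16) and (18),
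$$\sum_k\mathbb E\,c_{\sigma_k}(v_k,r_k)\le\|\epsilon\|^2+O(\eta\rho^2).$$
Almost surely $\tilde v,\tilde r\in L_2$, and the nonzero truncations of $(\tilde\sigma,\tilde v,\tilde r)$ are patterns. Therefore
$$\|T\tilde v\|_2^2+\|J\tilde r\|_2^2\le\gamma_{\rm TOD}\,\eta\sum_kc_{\sigma_k}(v_k,r_k).$$
With (19), this gives $\gamma(\eta)\le\gamma_{\rm TOD}+O(\sqrt\eta)$.

**Step 4: lower bound.** Fix a pattern $(b,V,R)$, shifted so that its support lies in $[0,t_f]$. Constants may now depend on the pattern and on $t_f$. Take $\bar x_0=0$, $n=\lceil t_f/\eta\rceil$, and $\epsilon_k=0$ for $k\ge n$.

Divide the first $n$ steps into frames of $\lceil\eta^{-1/2}\rceil$ steps, the last one possibly shorter. In a frame that starts at step $k_0$, freeze $(b,V,R)$ at its value at time $k_0\eta$. Run the following two phases until the frame ends.

- *Loading.* For $i=1,\dots,L$ in turn, use $\epsilon_k^i=V^i+R^i$ and $\epsilon_k^j=e_k^j$ for $j\ne i$, up to and including the first step with $\theta_k^i=1$.
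- *Chattering.* Use $\epsilon_k^b=V^b-\varsigma_kR^b$. The sign $\varsigma_k$ starts at $+1$ and flips after every step with $\theta_k^b=1$. For $j\ne b$, let $e_k^j-\epsilon_k^j$ be the projection of $e_k^j$ onto the ball of radius $(1-\eta)|e_k^b-\epsilon_k^b|$ centered at the origin.

This input is adapted. At each step, either the designated node ($i$ or $b$) is the unique maximizer in (6), or $e_k=\epsilon_k$. In the second case $d_k=0$ whichever node is chosen. We may therefore always regard the designated node as chosen.

By (4), $e_k^i$ equals the last delivered value $\epsilon_l^i$ minus $(C(x_k-x_l))^i$. If there has been no delivery, it equals $-(Cx_k)^i$. The delivered values are bounded, so $\xi_k=O(1+\max_{l\le k}|x_l|)$. By (5) and Gronwall's inequality, $\xi_k=O(1)$ for $k\le n$ on every sample path. Consequently $\rho^2=O(1/\eta)$ by Lemma 2, and $x$ moves by $O(\sqrt\eta)$ within a frame.

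At a chattering step we thus have $e_k=V+\varsigma_kR+O(\sqrt\eta)$. Up to errors $O(\sqrt\eta)$,
$$v_k=V,\qquad r_k=\varsigma_kR,\qquad|\epsilon_k^j|=(|V^j|-2|R|)_+\quad(j\ne b).$$
Loading takes at most $\sum_i1/p_i$ steps per frame in expectation, and only $O(1)$ frames meet a jump of the pattern. The expected number of these exceptional steps is therefore $O(\eta^{-1/2})$.

Summing (17) over $k<n$ gives $\sum_{k<n}\mathbb E\,r_k^\top v_k=O(1)$. Hence (16) implies
$$\eta\|\epsilon\|^2\to\int c_b(V,R)\,dt .$$
Moreover, $\mathbb E\int_0^{t_f}|\tilde v-V|^2dt\to0$ and $\mathbb E\int_0^{t_f}|J\tilde r|^2dt\to\|JR\|_2^2$. Since $T$ is causal and bounded, (19) gives
$$\liminf_{\eta\to0}\eta\|z\|^2\ge\int_0^{t_f}|TV|^2dt+\|JR\|_2^2 .$$
Divide by the limit of $\eta\|\epsilon\|^2$, let $t_f\to\infty$, and take the supremum over patterns. This proves $\liminf\gamma(\eta)\ge\gamma_{\rm TOD}$.

**Step 5: formula (14).** Maximize $2\lambda^\top v-c_b(v,r)$ over $v$ for fixed $b$ and $r$. The result is
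$$|\lambda|^2+4|r|\sum_{j\ne b}|\lambda^j|-|r|^2 .$$
Maximizing next over $r$ and $b$ gives $\nu(\lambda)$, with a maximizer of norm $O(|\lambda|)$. Note that $\sqrt\nu$ is a norm. Approximating by step functions, we obtain for every $\lambda\in L_2$
$$\sup_{\text{patterns}}\int\big(2\lambda^\top v-c_b(v,r)\big)dt=\int\nu(\lambda)\,dt .$$
For $\gamma>0$ we have $\|Tv\|_2^2/\gamma=\sup_\varphi\big(2\langle T^*\varphi,v\rangle-\gamma\|\varphi\|_2^2\big)$. So if $J=0$, then $\gamma\ge\gamma_{\rm TOD}$ holds exactly when $\int\nu(T^*\varphi)\,dt\le\gamma\|\varphi\|_2^2$ for all $\varphi$. ∎

The loss in Theorem 1 is not inherent in sharing the channel.

**Theorem 2.** Let Assumptions 1 and 2 hold. Under the LD protocol, $\lim_{\eta\to0}\gamma(\eta)=\|T\|_\infty^2$.

*Proof.* Summing (10) and using (12) gives $\|e\|^2\le\|\epsilon\|^2+O(\eta\rho^2)$. Lemma 1 with $v=e$ then gives the upper bound.

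For the lower bound, repeat Step 4 with $R=0$ and two changes. While loading node $i$, give each other block of $\epsilon_k$ the norm $|e_k|+|V|+1$, so that (7) selects $i$. After loading, use $\epsilon_k=e_k$, so that $d_k=0$.

The same estimates give $\eta\|\epsilon\|^2\to\|V\|_2^2$ and $\mathbb E\int_0^{t_f}|\tilde e-V|^2dt\to0$. By Lemma 1, $\liminf\eta\|z\|^2\ge\int_0^{t_f}|TV|^2dt$. Let $t_f\to\infty$ and use the density of step functions in $L_2$. ∎

### B. The Periodic Protocol Case

For a periodic protocol, define
$$\kappa_i=\frac1N\sum_{0\le k<N,\ \sigma_k=i}w_k^2,\qquad K=\operatorname{diag}(\kappa_iI).$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Every periodic protocol satisfies $\sum_i1/\kappa_i\le1$ and
$$\liminf_{\eta\to0}\gamma(\eta)\ge\|TK^{1/2}\|_\infty^2 .$$
If $J=0$, then $\gamma(\eta)$ converges to the right-hand side. Under RR, $\gamma(\eta)\to L\|T\|_\infty^2$ whether or not $J=0$.

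*Proof.* Summing (9) over a period shows that the weights $w_k$ of each node add up to $N$. If node $i$ occurs $N_i$ times, the Cauchy–Schwarz inequality gives $\kappa_i\ge N/N_i$. Hence $\sum_i1/\kappa_i\le1$. Under RR, $w_k=\kappa_i=L$.

Let $\mu_k=w_k\Gamma_{\sigma_k}\epsilon_k$, with $\mu_k=0$ for $k<0$. By (4) and (9), the expected increment of $\operatorname{diag}(g_k^iI)e_k$ is $\mu_k-e_k+O(\eta\xi_k)$. So $e-\mu$ is negligible. Put
$$v_k=\frac1N\sum_{l=0}^{N-1}\mu_{k-l},\qquad a_k=\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)\mu_{k-l}.$$
Then $\mu_k-v_k=a_{k+1}-a_k$, so $e-v$ is negligible too.

By Cauchy–Schwarz, $|v_k^i|^2\le(\kappa_i/N)\sum_{l=0}^{N-1}|\epsilon_{k-l}^i|^2$, where terms of negative index are zero. Thus $\|K^{-1/2}v\|\le\|\epsilon\|$, and Lemma 1 gives the upper bound for $J=0$. Under RR, summing (11) gives $\|e\|^2\le L\|\epsilon\|^2+O(\eta\rho^2)$, and Lemma 1 with $v=e$ gives the upper bound.

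For the lower bound, fix a smooth nonzero $V$ with compact support in $(0,\infty)$, on which constants may depend. Take $\bar x_0=0$ and
$$\epsilon_k=w_k\Gamma_{\sigma_k}K^{-1}V(k\eta).$$
Then $v_k=V(k\eta)+O(\eta)$, and $v_k$ vanishes after $O(1/\eta)$ steps. Also $\eta\|\epsilon\|^2\to\|K^{-1/2}V\|_2^2$ and $\rho^2=O(1/\eta)$.

The sequence $Hx+Jv$ is adapted and starts at zero. Its sequence of increments has norm $O(\sqrt\eta)$. Writing $e-v$ in the form (8) and summing by parts, we get
$$\sum_k\mathbb E\,(Hx_k+Jv_k)^\top J(e_k-v_k)=O(1).$$
Hence $\|z\|^2\ge\|Hx+Jv\|^2-O(1)$, and Lemma 1 gives $\liminf\eta\|z\|^2\ge\|TV\|_2^2$. Taking the supremum of the resulting ratios over $V$ completes the proof. ∎

### C. Comparison of the Protocols and Limits of LMI Conditions

In this subsection $J=0$. Let $\gamma_{\rm per}$ be the infimum of $\lim_{\eta\to0}\gamma(\eta)$ over all periodic protocols.

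Let $\mathcal Q\subset\mathbb R^L$ be the closed convex hull of the vectors $\big(\|(T^*\varphi)^i\|_2^2\big)_{i=1}^L$ with $\|\varphi\|_2=1$. This set is compact, and for all positive $\kappa_1,\dots,\kappa_L$,
$$\|TK^{1/2}\|_\infty^2=\max_{q\in\mathcal Q}\sum_i\kappa_iq_i.\tag{20}$$
For a nonnegative vector $a\in\mathbb R^L$ with smallest entry $a_b$, define
$$S_1=\sum_{j\ne b}a_j,\qquad S_2=\sum_{j\ne b}a_j^2,\qquad\psi(a)=|a|^2+\frac8\pi S_1^2+\Big(4-\frac8\pi\Big)S_2 .$$
The function $\psi$ is continuous and homogeneous of degree two.

**Lemma 3.** For every $q\in\mathcal Q$, $\gamma_{\rm TOD}\ge\psi(\sqrt{q_1},\dots,\sqrt{q_L})$.

*Proof.* For standard Gaussian scalars with correlation $\varrho$, the expected absolute product is
$$\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi .$$
A nonzero centered Gaussian vector $Z$ whose coordinates have standard deviations $\omega_m$ satisfies $|Z|\ge\sum_m\omega_m|Z_m|/|\omega|$. For jointly Gaussian centered vectors it follows that $\mathbb E|Z||Z'|\ge\frac2\pi(\mathbb E|Z|^2\,\mathbb E|Z'|^2)^{1/2}$. So a centered Gaussian vector $\lambda$ with $\mathbb E|\lambda^i|^2=a_i^2$ satisfies
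$$\mathbb E\,\nu(\lambda)\ge|a|^2+4\Big(S_2+\frac2\pi(S_1^2-S_2)\Big)=\psi(a).\tag{21}$$

By continuity it suffices to treat finite convex combinations. Thus let $q_i=\sum_m\|(T^*\varphi_m)^i\|_2^2$ with $\sum_m\|\varphi_m\|_2^2=1$. Take independent Brownian motions $W_m$, and define the random element of $L_2$
$$\varphi=\sum_m\int_0^\Theta\varphi_m(\cdot-t')\,dW_m(t').$$
Then $\mathbb E\|\varphi\|_2^2=\Theta$. Since $T^*$ commutes with shifts, $\lambda(t)=(T^*\varphi)(t)$ is centered Gaussian for almost every $t$, and
$$\mathbb E|\lambda^i(t)|^2=\sum_m\int_{t-\Theta}^t|(T^*\varphi_m)^i|^2dt' .$$
As $\Theta\to\infty$, this tends to $q_i$ uniformly for $t\in[\sqrt\Theta,\Theta-\sqrt\Theta]$. By (14), $\gamma_{\rm TOD}\Theta\ge\int\mathbb E\,\nu(\lambda(t))\,dt$. Apply (21), divide by $\Theta$, and let $\Theta\to\infty$. ∎

A *gap* of a node is the number of steps from one of its turns to the next. For a periodic protocol, let $\bar\kappa_i$ be the sum of the squared gaps of node $i$ over one period, divided by $N$. Let $\mathcal K$ be the closure of the set of all such vectors $\bar\kappa$.

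**Lemma 4.** Every periodic protocol has $\kappa_i\le\bar\kappa_i$. The set $\mathcal K$ is convex, and for every nonnegative $f\in\mathbb R^L$,
$$\inf_{\bar\kappa\in\mathcal K}\sum_i\bar\kappa_if_i^2\le\tfrac23\psi(f).\tag{22}$$

*Proof.* If $k$ and $k+D$ are consecutive turns of node $i$, then (9) gives $w_k=p_iD+(1-p_i)w_{k+D}$. By convexity, $w_k^2\le p_iD^2+(1-p_i)w_{k+D}^2$. Summing over a period gives $\kappa_i\le\bar\kappa_i$.

Given two protocols, concatenate many periods of the first with many periods of the second. The two junctions change each sum of squared gaps by a bounded amount. Hence $\mathcal K$ is convex.

To prove (22), normalize $\sum_if_i=1$. Suppose first that $f_i=N_i/N$ with positive integers $N_i$. Let node $i$ place requests at the real times $(m+U_i)/f_i$, $m\in\mathbb Z$, where the $U_i$ are independent and uniform on $[0,1)$. Serving the requests in order gives, almost surely, a protocol of period $N$.

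A gap $D$ of node $i$ is one plus the number of other requests in an interval of length $1/f_i$. Given $U_i$, the contributions of the other nodes are independent. That of node $j$ has mean $f_j/f_i$ and takes at most two consecutive integer values. Hence
$$\mathbb ED=1/f_i,\qquad\operatorname{Var}D\le\sum_{j\ne i}\min\{1/4,\ f_j/f_i\}.$$
Now $\mathbb E\bar\kappa_i=f_i\,\mathbb ED^2$. Using $\sum_if_i^2(1-f_i)\le1/4$ and $\sum_if_i^3\le|f|^2$, we obtain
$$\inf_{\bar\kappa\in\mathcal K}\sum_i\bar\kappa_if_i^2\le1+\tfrac14\min\{1,(L-1)|f|^2\}.\tag{23}$$
This extends to every normalized $f$, by choosing normalized positive rational vectors $f'\to f$ with $f_i\le(1+o(1))f_i'$. There are three cases.

- If $L=2$, RR gives $\sum_i\bar\kappa_if_i^2=2|f|^2$, and $\psi(f)=|f|^2+4\max_if_i^2\ge3|f|^2$.
- If $L=3$, then $S_1\ge2/3$, $S_2\ge S_1^2/2$ and $|f|^2\ge1/3$. Since $2+4/\pi>13/4$,
$$\psi(f)\ge|f|^2+\tfrac{13}9\ge\tfrac32\big(1+\tfrac12|f|^2\big).$$
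- If $L\ge4$, then $S_1=1-f_b\ge3/4$ and $S_2\ge f_bS_1$. Since $8/\pi>5/2$ and $S_1\ge f_b$,
$$\psi(f)\ge S_1\Big(\frac8\pi S_1+\Big(5-\frac8\pi\Big)f_b\Big)\ge\frac52S_1\ge\frac32\cdot\frac54 .$$

Together with (23), these prove (22). ∎

The extremal loops below are filters. Given a matrix $G$ with $L$ columns, take $A_p=-I$, $B_p=0$, $C_p=I$, $A_c=-I$, $B_c=G$, $C_c=I$ and $D_c=0$. Transmit only $y$, one entry per node. Then $T(\zeta)=(0,G)/(\zeta+1)$. Since $1/(\zeta+1)$ has norm one, (14) and Theorem 3 give
$$\gamma_{\rm TOD}=\max_{|a|=1}\nu(G^\top a),\qquad\gamma_{\rm per}=\inf|GK^{1/2}|^2,\tag{24}$$
where the infimum is over periodic protocols.

**Theorem 4.** Let Assumptions 1 and 2 hold with $J=0$. Then
$$\tfrac32\gamma_{\rm per}\le\gamma_{\rm TOD}\le5\gamma_{\rm per}.$$
Each inequality is an equality for some two-node loop with $T\neq0$.

*Proof.* The sets $\mathcal K$ and $\mathcal Q$ are convex and $\mathcal Q$ is compact, so the minimax theorem [19] applies to the bilinear form in (20). By Theorem 3 and Lemmas 3 and 4,
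$$\gamma_{\rm per}\le\inf_{\bar\kappa\in\mathcal K}\max_{q\in\mathcal Q}\sum_i\bar\kappa_iq_i=\max_{q\in\mathcal Q}\inf_{\bar\kappa\in\mathcal K}\sum_i\bar\kappa_iq_i\le\tfrac23\gamma_{\rm TOD}.$$
Conversely, $\sum_i1/\kappa_i\le1$ implies
$$\nu(\lambda)\le5\Big(\sum_i|\lambda^i|\Big)^2\le5\sum_i\kappa_i|\lambda^i|^2 .$$
With (14), this gives the second inequality.

For $G=[1\ \ 1]$, (24) gives $\gamma_{\rm TOD}=6$ and $\gamma_{\rm per}=\inf(\kappa_1+\kappa_2)=4$. For $G=[1\ \ 0]$, it gives $\gamma_{\rm TOD}=5$ and $\gamma_{\rm per}=\inf\kappa_1=1$. The last infimum is approached by serving node 1 $m$ times and node 2 once, for which $\bar\kappa_1=(m+3)/(m+1)$. ∎

It remains to ask how accurately $\gamma_{\rm TOD}$ can be certified. Let $\gamma_{\rm LMI}$ be the infimum of all $\gamma$ for which there are $Y\succ0$ and scalars $\kappa_i,f_i$ such that, with $K=\operatorname{diag}(\kappa_iI)$,
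$$\begin{bmatrix}AY+YA^\top+BKB^\top&YH^\top\\HY&-\gamma I\end{bmatrix}\prec0,\qquad\begin{bmatrix}\kappa_i-1&2\\2&f_i\end{bmatrix}\succeq0,\qquad\sum_if_i\le1.\tag{25}$$

**Theorem 5.** Let Assumptions 1 and 2 hold with $J=0$. Then
$$\gamma_{\rm TOD}\le\gamma_{\rm LMI}\le\frac\pi2\Big(\frac L{L-1}\Big)^2\gamma_{\rm TOD}.$$
For every fixed $c<\pi/2$, it is NP-hard to compute, from the rational matrices and the node partition of such a loop, a number in $[\gamma_{\rm TOD},c\,\gamma_{\rm TOD}]$.

*Proof.* By the bounded real lemma, the first LMI is solvable exactly when $\|TK^{1/2}\|_\infty^2<\gamma$. The other constraints say that $f_i>0$, $\sum_if_i\le1$ and $\kappa_i\ge1+4/f_i$. By Cauchy–Schwarz they imply $\nu(\lambda)\le\sum_i\kappa_i|\lambda^i|^2$. So $\gamma_{\rm TOD}\le\gamma_{\rm LMI}$ by (14).

The admissible vectors $\kappa$ form a convex set. Writing $a_i=\sqrt{q_i}$, we obtain from (20) and the minimax theorem
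$$\gamma_{\rm LMI}=\max_{q\in\mathcal Q}\Big(|a|^2+4\Big(\sum_ia_i\Big)^2\Big).$$
Since $S_1\ge\frac{L-1}L\sum_ia_i$, the maximand is at most $\frac\pi2(\frac L{L-1})^2\psi(a)$. Lemma 3 gives the upper bound.

For hardness we use [15, Theorem 1.3]. For every $\delta>0$, it is NP-hard to approximate
$$\operatorname{opt}(F)=\max_{|a|=1}\sum_i|(F^\top a)_i|$$
for a given real matrix $F$ with a ratio greater than $\sqrt{2/\pi}+\delta$.

Form $G$ from $M$ copies of each column of $F/M$ and one zero column. Then
$$\nu(G^\top a)=\frac{|F^\top a|^2}M+4\Big(\sum_i|(F^\top a)_i|\Big)^2 .$$
By (24),
$$4\operatorname{opt}(F)^2\le\gamma_{\rm TOD}\le(4+1/M)\operatorname{opt}(F)^2 .$$
Choose the constant $M$ so that $c(1+\frac1{4M})<\pi/2$. A number in $[\gamma_{\rm TOD},c\gamma_{\rm TOD}]$ then approximates $\operatorname{opt}(F)$ with a fixed ratio greater than $\sqrt{2/\pi}$. ∎

## V. Numerical Example

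Consider $L$ integrators $\dot x_p=u$, $y=x_p$, with the controller $u=-\hat y$. Each entry of $y$ is a node, all nodes have the same dropout rate, and $u$ is applied directly. Then
$$T(\zeta)=-\frac1{\zeta+1}(I,\ \zeta I),\qquad J=(0,-I).$$
Both are isometries. Theorems 1–3 and (15) give the following limits of the $\mathcal H_\infty$ level, for every timing distribution and dropout rate allowed by Assumption 1.

| Protocol | $\lim_{\eta\to0}\gamma(\eta)$ | $L=2$ | $L=4$ | $L=10$ |
|---|---|---|---|---|
| TOD | $(\sqrt L+\sqrt{L-1})^2$ | 5.83 | 13.93 | 37.97 |
| RR | $L$ | 2 | 4 | 10 |
| LD | $1$ | 1 | 1 | 1 |

The bound in (13) is therefore attained. No periodic protocol improves on RR in the limit, because $\|TK^{1/2}\|_\infty^2=\max_i\kappa_i\ge L$.

No protocol improves on the value $1$, at any speed and with any controller (2). To see this, start from $x_p(0)=x^0\ne0$, $x_c(0)=0$ and $\hat y(0)=0$. Use $\epsilon_k=-x^0$ for $k<n$ and $\epsilon_k=0$ afterwards. The first $n$ packets all carry zero, so the plant does not move and $\|z\|^2\ge n|x^0|^2=\|\epsilon\|^2$. Letting $n\to\infty$ gives $\gamma(\eta)\ge1$.

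Redesigning the controller does not repair TOD on this plant. For any stabilizing controller (2), a constant error $e$ has the equilibrium $(x_p,x_c)=(-e,0)$. Hence $T(0)=(-I,0)$. Patterns that are constant over a long interval give, as in Step 1 of the proof of Theorem 1,
$$\gamma_{\rm TOD}\ge\max_{(v,r)\ne0}\frac{|v|^2}{c_b(v,r)}=4L-3.$$

Finally, the batch reactor in [1] has two scalar sensor nodes and $D_c=\left[\begin{smallmatrix}0&-2\\5&0\end{smallmatrix}\right]$. Consider any loop with these nodes and this $D_c$ that satisfies Assumptions 1 and 2. On a unit interval, take $b=2$, $r=(0,2)$ and $v=(\pm5,0)$, with the sign alternating ever faster. Then $c_b=5$, and the response of the strictly proper part of $T$ tends to zero. So (13) gives
$$\gamma_{\rm TOD}\ge(625+16)/5=128.2 .$$

## VI. Conclusion

Under Assumptions 1 and 2, we determined the fast-transmission limit of the $\mathcal H_\infty$ level from quantization errors for the TOD, RR and largest-decrease protocols. TOD can lose a factor of almost $4L$ relative to the network-free loop, RR loses exactly $L$, and the largest-decrease protocol loses nothing.

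Without direct feedthrough, we also determined the limit for every periodic protocol that serves all nodes. In that case TOD is worse than the infimum over these protocols by a factor of at least $3/2$. The optimal polynomial-time factor for certifying the TOD limit is $\pi/2$ for large $L$, unless P = NP.

The exact level at a fixed transmission rate, and the case of a networked control input with $D_c\ne0$, are left for future work.
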